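# A SHARP VECTOR SMALL-GAIN THEOREM: LEAST GAINS AND WORST-CASE TRANSIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vector small-gain theorem of Karafyllis and Jiang is sharpened in both its gain and its transient term. We consider finitely many trajectory estimates, coupled by a continuous monotone map that satisfies a small-gain condition of bounded invertibility type. The transient is bounded by a solution of a Bellman equation. Under the classical semigroup property, some system satisfying the hypotheses attains this bound. We also determine the infimum of the gains that the hypotheses guarantee. For MAX-preserving gain maps and an unbounded input gain, the infimum is attained. For linear gains in maximum form and exponentially decaying component estimates, we compute the worst-case decay. It is stretched exponential if the auxiliary function measuring the state is only known to be bounded, and polynomial if that function may grow exponentially. If the components dominate that function, the decay is exponential, and under the classical semigroup property a discounted path problem gives the exact exponent.

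## 1. Introduction

A small-gain theorem converts estimates for the parts of a system into an estimate for the whole. In the setting of input-to-state stability (ISS) and input-to-output stability (IOS), the first such theorem is due to Jiang, Teel and Praly [7]. Teel [15] developed a version for asymptotic gains, and Dashkovskiy, Rüffer and Wirth [3] treated networks. Karafyllis and Jiang [8,9] reached systems that have only a weak semigroup property, among them sampled-data systems. Later work covers evolution equations [1], heterogeneous networks with additive gains [13], and infinite networks [10,14]. A recent survey is [6].

The main result of [9] starts from the estimate

$$V(t)\le MAX\{\mathbf 1\sigma(L(t_0),t-t_0),\ \Gamma([V]_{[t_0,t]}),\ \mathbf 1\zeta(\|u\|_{[t_0,t]})\},$$

where $V$ is a vector of nonnegative functions and $L$ is an auxiliary measure of the state. It bounds $V$ by an unspecified $KL$ function and by a gain that involves $\sigma$ and the bounds on $L$. Some quantitative information is available elsewhere. Exponential estimates for the full state are preserved under small-gain conditions [4,5]. A contraction over time windows of fixed length gives an explicit exponent [12], and decay rates can be tracked for input-to-state dynamically stable subsystems [2]. To our knowledge, the best conclusion that follows from the hypotheses of [9] has not been determined.

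This paper addresses that question for a general monotone coupling, which includes the maximum and additive formulations.

1. **Transient.** We bound $V$ by a solution of a Bellman equation. Under the classical semigroup property the bound is attained, in all components and at all times, by a single solution of an admissible system.
2. **Gain.** We identify the infimum of the guaranteed gains. In the setting of [9], two of the three terms in the gain can be deleted, for instance when $\zeta$ is unbounded. The remaining term cannot be lowered.
3. **Rates.** Let $\sigma(s,t)=Mse^{-\lambda t}$ with $M\ge1$, and let $\Gamma_i(x)=\max_j\gamma_{ij}x_j$ have spectral radius $\rho\in(0,1)$. For zero input the worst-case decay is as follows.

| Information on $L$ | Worst-case decay of $V$ | Precision |
|---|---|---|
| bounded | $\exp\big(-\sqrt{2\lambda t\ln(1/\rho)}\big)$ | up to constant factors |
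| $O(e^{\alpha t})$, $\alpha>0$ | $(1+t)^{-\ln(1/\rho)/\ln(1+\alpha/\lambda)}$ | up to constant factors |
| at most $\max_iV_i$ | $e^{-\theta^*\lambda t}$, see Theorem 4.3 | exact exponent, under the classical semigroup property |

Optimality always refers to the class of systems that share the given estimates. An individual system may behave better.

Several ingredients are borrowed. Restarting the estimates at later times is the method of [7,8,9]. For two differential equations, the gain in [7] already differs from a static expression only through freely chosen $K_\infty$ functions. Treating small and large inputs separately is standard [13, Lemma 3.7]. Our small-gain condition is modelled on the bounded invertibility properties of [3,10,14], and the maximal fixed points used below appear in [10].

Section 2 studies the Bellman equation. Section 3 contains the main result (Theorem 3.1) and its optimality (Theorem 3.2). Rates are computed in Section 4, examples follow in Section 5, and Section 6 concludes. The longer proofs are in the Appendix.

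**Notations**

- Vectors are ordered componentwise, $MAX$ is the componentwise maximum, $\mathbf 1=(1,\dots,1)'$, and $|x|=\max_i|x_i|$. The $k$-th iterate of $\Gamma$ is $\Gamma^{(k)}$.
- $K^+$ is the set of positive continuous functions on $\mathbb R_+$. $N_n$ is the set of continuous non-decreasing functions $\mathbb R^n_+\to\mathbb R_+$ that vanish at $0$.
- A continuous $\sigma:\mathbb R_+^2\to\mathbb R_+$ belongs to $KL$ if each $\sigma(\cdot,t)$ is strictly increasing and vanishes at $0$, and each $\sigma(s,\cdot)$ is non-increasing with limit $0$. For $\varepsilon>0$ we put $T_\sigma(s,\varepsilon)=\min\{t\ge0:\sigma(s,t)\le\varepsilon\}$.
- $[V]_{[s,t]}$ is the componentwise supremum of $V$ on $[s,t]$, and $\|u\|_{[s,t]}=\sup_{s\le\tau\le t}\|u(\tau)\|$.
- $f\asymp g$ means that $f/g$ lies between two positive constants.

## 2. A Bellman Equation for Monotone Maps

Let $F:\mathbb R_+\times\mathbb R^n_+\times\mathbb R_+\to\mathbb R^n_+$ be continuous and non-decreasing. Its three arguments stand for the transient, the internal signals and the input. Throughout this section we assume the following small-gain condition.

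**(SG)** The set $E(a,z)=\{x\in\mathbb R^n_+:x\le F(a,x,z)\}$ is bounded for all $a,z\ge0$, and $E(0,0)=\{0\}$.

For the additive form $F=\mathbf 1a+\Gamma(x)+\mathbf 1\zeta(z)$ with $\zeta\in N_1$, (SG) follows from the monotone bounded invertibility property of [14]. The *maximum form* is

$$F(a,x,z)=MAX\{\mathbf 1a,\Gamma(x),\mathbf 1\zeta(z)\},\qquad\zeta\in N_1.\tag{2.1}$$

We speak of the *cyclic case* if (2.1) holds, $\Gamma_i(x)=\max_j\gamma_{ij}(x_j)$ with $\gamma_{ij}\in N_1$, and $0$ is globally asymptotically stable for $x_{k+1}=\Gamma(x_k)$. This is the setting of [9]. In that case, by [9, Propositions 2.7 and 2.9],

$$x\le MAX\{y,\Gamma(x)\}\ \Rightarrow\ x\le Q(y):=MAX\{y,\Gamma(y),\dots,\Gamma^{(n-1)}(y)\}.\tag{2.2}$$

**Lemma 2.1:** *The set $E(a,z)$ has a largest element $S(a,z)$, and $S(a,z)=F(a,S(a,z),z)$. The map $S$ is non-decreasing and is continuous along non-increasing sequences. In the cyclic case (SG) holds automatically, and $S(a,z)=Q(\mathbf 1\max\{a,\zeta(z)\})$.*

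**Proof:** Let $S$ be the componentwise supremum of $E(a,z)$. Every $x\in E(a,z)$ satisfies $x\le F(a,S,z)$, so $S\le F(a,S,z)$. By monotonicity $F(a,S,z)\in E(a,z)$, which gives equality. The sets $E(a,z)$ increase with $(a,z)$, so $S$ is non-decreasing. If $(a_k,z_k)\downarrow(a,z)$, then $S(a_k,z_k)$ decreases to some $y\ge S(a,z)$. Continuity of $F$ gives $y\in E(a,z)$, hence $y=S(a,z)$. The last assertion follows from (2.2) and the inequality $Q(y)\le MAX\{y,\Gamma(Q(y))\}$. ◁

**Definition 2.2:** *A **growth bound** is a non-decreasing function $\ell:\mathbb R_+\times\mathbb R^n_+\to\mathbb R_+$, continuous in its second argument, with $l:=\sup_x\ell(0,x)<\infty$. Given $\ell$, $\sigma\in KL$ and $r,z\ge0$, put*

$$s^-=\max\{s-r,0\},\qquad B=S(\sigma(l,0),z).$$

*For $y:\mathbb R_+\to\mathbb R^n_+$ define*

$$(\mathcal Ty)_i(t)=\inf_{0\le s\le t}F_i\big(\sigma(\ell(s,y(s^-)),t-s),\ y(s^-),\ z\big).\tag{2.3}$$

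*Let $W^0\equiv B$ and $W^{k+1}=\mathcal TW^k$. The **envelope** is $W=\lim_kW^k$.*

The limit exists. Indeed, $\mathcal T$ preserves order, and the choice $s=0$ gives $W^1\le F(\sigma(l,0),B,z)=B$. Hence the sequence $W^k$ is non-increasing. We write $W_z$ and $\mathcal T_z$ when the dependence on $z$ matters, and $\ell(t)$ when $\ell$ does not depend on $x$.

**Proposition 2.3:**

**(i)** *$W=\mathcal TW$, and every $y\le B$ with $y\le\mathcal Ty$ satisfies $y\le W$.*

**(ii)** *$W_z(t)$ is non-increasing in $t$, non-decreasing in $z$, and tends to $S(0,z)$ as $t\to\infty$.*

**(iii)** *Let $V:[0,h]\to\mathbb R^n_+$ be bounded, and let $\pi\subseteq[0,h]$ meet $[s^-,s]$ for every $s\in[0,h]$. If*

$$V(t)\le F\big(\sigma(\ell(s,V(s)),t-s),[V]_{[s,t]},z\big)\quad\text{for all }s\in\pi,\ t\in[s,h],\tag{2.4}$$

*then $V\le W$ on $[0,h]$.*

**(iv)** *If $r=0$, then $V=W$ satisfies (2.4) for all $0\le s\le t$.*

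**Proof:** (i) Interchange the infima over $k$ and $s$, and use the continuity of $F$, $\sigma$ and $\ell(s,\cdot)$. This gives $W=\mathcal TW$. For the second claim, $y\le W^k$ follows by induction.

(ii) Increasing $t$ enlarges the range of $s$ in (2.3) and does not increase any term. So each $W^k$ is non-increasing. Monotonicity in $z$ follows by induction. Let $y=\lim_{t\to\infty}W(t)$. Fixing $s$ in the equation $W=\mathcal TW$ and letting $t\to\infty$ gives $y\le F(0,W(s^-),z)$. Letting $s\to\infty$ gives $y\le S(0,z)$. The reverse inequality follows from (i), applied to the constant function $S(0,z)$.

(iii) Since $0\in\pi$, we have $[V]_{[0,h]}\in E(\sigma(l,0),z)$, so $V\le W^0$. Suppose $V\le W^k$, and let $0\le s\le t\le h$. Choose $s'\in\pi\cap[s^-,s]$. Then

$$V(s')\le[V]_{[s',t]}\le W^k(s^-),\qquad \ell(s',V(s'))\le\ell(s,W^k(s^-)),\qquad t-s'\ge t-s.$$

Apply (2.4) at $s'$ and take the infimum over $s$ in each component. This gives $V\le W^{k+1}$.

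(iv) This follows from $W=\mathcal TW$ and $[W]_{[s,t]}=W(s)$. ◁

In the cyclic case the envelope is given by a finite recursion. Put $\gamma_{ij}^+(\varepsilon)=\sup\{s:\gamma_{ij}(s)\le\varepsilon\}\in(0,\infty]$.

**Proposition 2.4:** *In the cyclic case, let $\ell=\ell(t)$. Then*

$$W_z(t)=MAX\{W_0(t),Q(\mathbf 1\zeta(z))\}.\tag{2.5}$$

*Suppose also that $\ell$ is continuous and positive, and let $z=0$. Then the settling times $\tau_i(\varepsilon)=\min\{t\ge0:W_i(t)\le\varepsilon\}$, $0<\varepsilon\le\infty$, exist and vanish for $\varepsilon\ge B_i$. For $\varepsilon<B_i$, put $m=\max_j\tau_j(\gamma_{ij}^+(\varepsilon))$. Then*

$$\tau_i(\varepsilon)=\hat m+T_\sigma(\ell(\hat m),\varepsilon),\qquad \hat m=\begin{cases}m+r,&m>0,\\0,&m=0.\end{cases}\tag{2.6}$$

*The recursion ends after finitely many steps.*

## 3. A Sharp Small-Gain Theorem for General Systems

### 3.A. The System-Theoretic Framework

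We use the control systems $\Sigma$ of [8,9]. States, inputs and outputs take values in normed spaces. The admissible inputs $u$ are locally bounded and include the zero input, and $d$ denotes a disturbance. The output map $H(t,x,u)$ is continuous and bounded on bounded sets.

Each $(t_0,x_0,u,d)$ with $t_0\ge0$ determines a solution $x(t)=\phi(t,t_0,x_0,u,d)$ on an interval $[t_0,t_{\max})$. It satisfies $x(t_0)=x_0$ and depends causally on $(u,d)$. The same data determine a set $\pi\ni t_0$ of sampling times. Three properties are always assumed.

- **Weak semigroup property.** Restarting from $(\tau,x(\tau))$ with $\tau\in\pi$ reproduces the rest of the solution and of $\pi$. There is a constant $r$ such that $\pi$ meets every interval $[t,t+r]\subset[t_0,t_{\max})$. We allow $r=0$, which is the classical semigroup property.
- **Boundedness implies continuation (BIC).** If $t_{\max}<\infty$, the solution is unbounded.
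- **Robust equilibrium.** We have $H(t,0,0)=0$, and zero state and zero input give the zero solution. As $\|x_0\|+\sup_t\|u(t)\|\to0$, the solution tends to zero uniformly in $d$ and in $t_0,t$ from bounded sets.

The system is *robustly forward complete* (RFC) if $t_{\max}=\infty$ always and $x(t)$ is bounded, uniformly in $d$, when $t_0,t,x_0,u$ are bounded. It is *IOS with gain* $\gamma\in N_1$ if it is RFC and, for some $\tilde\sigma\in KL$ and $\tilde\beta\in K^+$,

$$\|H(t,x(t),u(t))\|\le\tilde\sigma(\tilde\beta(t_0)\|x_0\|,t-t_0)+\gamma(\|u\|_{[t_0,t]}).$$

The property is called *uniform* if $\tilde\beta\equiv1$.

### 3.B. The Main Results

Consider maps $V(t,x,u)\in\mathbb R^n_+$ and $L(t,x)\in\mathbb R_+$ with $V(t,0,0)=0$ and $L(t,0)=0$. Their values along a solution are written $V(t)$ and $L(t)$.

**(H1)** There are a continuous non-decreasing map $F$ and functions $\sigma\in KL$, $\nu,c\in K^+$, $p^x,p^u\in N_1$, $p\in N_n$ with the following property. Along every solution, $V$ and $L$ are locally bounded on $[t_0,t_{\max})$ and

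$$V(t)\le F\big(\sigma(L(t_0),t-t_0),[V]_{[t_0,t]},\|u\|_{[t_0,t]}\big),\tag{3.1}$$

$$L(t)\le\max\{\nu(t-t_0),c(t_0),p^x(\|x_0\|),p([V]_{[t_0,t]}),p^u(\|u\|_{[t_0,t]})\}.\tag{3.2}$$

**(H2)** $F$ satisfies (SG).

**(H3)** There are $b\in N_1$, $g\in N_n$ and $\mu,\beta,\kappa\in K^+$ such that

$$\mu(t)\|x\|\le b\big(L(t,x)+g(V(t,x,u))+\kappa(t)\big),\qquad L(t,x)\le b(\beta(t)\|x\|).\tag{3.3}$$

In the cyclic case these are the hypotheses of [9, Theorem 3.1]. We write $\beta_T=\max_{[0,T]}\beta$.

**Theorem 3.1:** *Under (H1–3), $\Sigma$ is RFC and the following statements hold.*

**(a)** *Let $\ell$ be a growth bound, let $z,h\ge0$, and let $W$ be the corresponding envelope. Every solution with $\|u\|_{[t_0,t_0+h]}\le z$ and $L(t_0+s)\le\ell(s,V(t_0+s))$ for $s\in[0,h]$ satisfies*

$$V(t_0+s)\le W(s),\qquad0\le s\le h.\tag{3.4}$$

*If $t_0\le T$ and $\|x_0\|\le R$, the requirement on $L$ is always met by*

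$$\ell_{T,R,z}(s)=\max\Big\{\max_{[0,s]}\nu,\ \max_{[0,T]}c,\ p^x(R),\ p\big(S(\sigma(b(\beta_TR),0),z)\big),\ p^u(z)\Big\}.\tag{3.5}$$

**(b)** *Let $q\in N_n$, let $\eta\in N_1$ be unbounded, and let $\gamma\in N_1$ satisfy $\gamma(s)\ge q(S(\eta(s),s))$ for all $s\ge0$. Then there are $\tilde\sigma\in KL$ and $\tilde\beta\in K^+$ such that every solution satisfies*

$$q(V(t))\le\tilde\sigma(\tilde\beta(t_0)\|x_0\|,t-t_0)+\gamma(\|u\|_{[t_0,t]}).\tag{3.6}$$

*In particular, if $\|H\|\le q(V)$, then $\Sigma$ is IOS with gain $\gamma$.*

**(c)** *In the cyclic case, let $\eta\in N_1$ satisfy $\eta\ge\zeta$, and suppose that $p^u$ is bounded on $\{s:\eta(s)<\sigma(R,0)\}$ for every $R>0$. Then there are $\tilde\sigma\in KL$ and $\tilde\beta\in K^+$ such that every solution satisfies*

$$V(t)\le MAX\big\{\mathbf 1\tilde\sigma(\tilde\beta(t_0)\|x_0\|,t-t_0),\ Q(\mathbf 1\eta(\|u\|_{[t_0,t]}))\big\}.\tag{3.7}$$

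*The choice $\eta=\zeta$ is allowed whenever $\zeta$ is unbounded or $p^u$ is bounded.*

*If $\beta$ and $c$ are bounded, one can take $\tilde\beta\equiv1$ in (b) and (c).*

**Theorem 3.2 (Optimality):** *Let $\sigma\in KL$, and let $F$ be a continuous non-decreasing map satisfying (SG).*

**(a)** *Let $r=0$, let $\ell$ be a growth bound, and let $z\ge0$. Some system with the classical semigroup property satisfies (H1–3) with these $F,\sigma$ and has a solution with*

$$t_0=0,\qquad\|u(t)\|=z,\qquad L(t)=\ell(t,V(t)),\qquad V(t)=W(t)\quad\text{for all }t\ge0.$$

**(b)** *Some system satisfies (H1–3) with these $F,\sigma$ and with $p=p^u=0$, and admits the estimate (3.6) only if $\gamma(s)\ge q(S(0,s))$ for all $s\ge0$.*

**Remark 3.3:** The pointwise infimum of the gains guaranteed in (3.6) is exactly $q(S(0,s))$. To see this, fix $s_0$ and take $\eta=0$ on $[0,s_0]$. By Lemma 2.1, $\gamma_0(s)=q(S(\eta(s),s))$ is non-decreasing and right-continuous, with $\gamma_0(0)=0$. The functions $\varepsilon^{-1}\int_1^{1+\varepsilon}\gamma_0(\vartheta s)\,d\vartheta$ are therefore admissible in Theorem 3.1(b). Their values at $s_0$ tend to $q(S(0,s_0))$ as $\varepsilon\to0$.

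**Comparison with [9]:** Theorem 3.1 of [9] gives (3.7) with

$$\eta(s)=\max\{\sigma(p^u(s),0),\ \sigma(p(Q(\mathbf 1\zeta(s))),0),\ \zeta(s)\}.\tag{3.8}$$

This is a special case of part (c), because $\sigma(p^u(s),0)<\sigma(R,0)$ implies $p^u(s)<R$. Part (c) shows that the second term of (3.8) is never needed. The first is not needed if $\zeta$ is unbounded or $p^u$ is bounded. By Theorem 3.2(b) with $q(x)=x_i$, no component of the remaining gain $Q(\mathbf 1\zeta(s))$ can be lowered.

Theorems 4.1, 4.4 and 4.8 of [9] treat ordinary, retarded and sampled-data equations. They are proved by verifying (H1–3) with $p^u=\max\{\zeta,\max_ip_i\circ\zeta\}$, which is bounded whenever $\zeta$ is. Hence in all three the function $\theta$ of [9, (4.7)] can be replaced by $|Q(\mathbf 1\zeta(s))|$, with no further assumption.

## 4. Exact Rates for Homogeneous Gain Maps

In this section $F$ has the maximum form (2.1), and $\Gamma$ is continuous, non-decreasing and homogeneous: $\Gamma(sx)=s\Gamma(x)$ for $s\ge0$. It need not be MAX-preserving. The spectral radius of such a map is

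$$\rho=\inf\{\tilde\rho>0:\Gamma(w)\le\tilde\rho w\text{ for some }w\in\operatorname{int}\mathbb R^n_+\}.\tag{4.1}$$

We use one result of nonlinear Perron–Frobenius theory [11, Chapter 5]: *for every such map there is $v\in\mathbb R^n_+$ with $|v|=1$ and $\Gamma(v)=\rho v$.*

We assume $0<\rho<1$ and put $\delta=\ln(1/\rho)$. Then (SG) holds. Indeed, take $\tilde\rho<1$ and $w\ge\mathbf 1$ with $\Gamma(w)\le\tilde\rho w$. For $x\in E(a,z)$, the number $m=\max_ix_i/w_i$ satisfies $m\le\max\{a,\tilde\rho m,\zeta(z)\}$. Hence

$$|S(a,z)|\le|w|\max\{a,\zeta(z)\}.\tag{4.2}$$

For *linear gains*, $\Gamma_i(x)=\max_j\gamma_{ij}x_j$, the number $\rho$ is the largest geometric mean of the gains along a cycle. The infimum (4.1) is then attained. One takes for $w_i$ the largest product of factors $\gamma_{jk}/\rho$ along a walk starting at $i$, the empty walk included.

### 4.A. Prescribed Growth of the Auxiliary Function

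**Theorem 4.1:** *Let $\sigma\in KL$, $r\ge0$, $z=0$, and let $\ell=\ell(t)$ with $\ell(0)>0$. Define*

$$\varepsilon_k=\sigma(\ell(0),0)\rho^k,\qquad s_0=0,\qquad s_{k+1}=s_k+r+T_\sigma(\ell(s_k),\varepsilon_{k+1}),$$

*and $N(t)=\max\{k:s_k\le t+r\}$. For every pair $\tilde\rho,w$ as in (4.1) there is $C>0$ such that*

$$\varepsilon_1\rho^{N(t)}v\le W(t)\le C\tilde\rho^{N(t)}w,\qquad t\ge0.\tag{4.3}$$

*In particular, $|W(t)|\asymp\rho^{N(t)}$ if the infimum (4.1) is attained.*

**Corollary 4.2:** *Let $\sigma(s,t)=Mse^{-\lambda t}$, $\ell(t)=le^{\alpha t}$ and $z=0$, where $M,\lambda,l>0$ and $\alpha,r\ge0$. If the infimum (4.1) is attained, then*

$$|W(t)|\asymp\begin{cases}\exp(-\sqrt{2\lambda\delta t}),&\alpha=0,\\ (1+t)^{-\delta/\ln(1+\alpha/\lambda)},&\alpha>0.\end{cases}\tag{4.4}$$

*If it is not attained, the logarithms of the two sides are still asymptotically equivalent as $t\to\infty$.*

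**Proof:** Here $s_{k+1}=(1+\alpha/\lambda)s_k+r+(k+1)\delta/\lambda$. If $\alpha=0$, then $s_k=\delta k^2/(2\lambda)+O(k)$, so $N(t)=\sqrt{2\lambda t/\delta}+O(1)$. If $\alpha>0$, then $s_k(1+\alpha/\lambda)^{-k}$ increases to a finite positive limit, so $N(t)=\ln(1+t)/\ln(1+\alpha/\lambda)+O(1)$. Now apply (4.3), with $\tilde\rho=\rho$ or with $\tilde\rho\downarrow\rho$. ◁

For linear gains, (2.5) combines these rates with the least gain $Q(\mathbf 1\zeta(z))$ in a single estimate.

### 4.B. An Auxiliary Function Dominated by the Components

The inequality $L\le|V|$ is typical of ISS problems. Let $\sigma(s,t)=Mse^{-\lambda t}$ with $M\ge1$ and $\lambda>0$, and put $M_r=Me^{\lambda r}$. Consider the problem

$$w\in\mathbb R^n_+,\qquad|w|=1,\qquad w_i\le M_r^\theta\,\Gamma_i(w)^{1-\theta}\quad(i=1,\dots,n).\tag{4.5}$$

Let $\theta^*$ be the infimum of the $\theta\in(0,1)$ for which (4.5) is solvable, with $\theta^*=1$ if there is none.

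**Theorem 4.3:** *We have $\theta^*>0$, and the following statements hold.*

**(a)** *For every $\theta\in(0,\theta^*)$ there is $C$, depending only on $\theta,\Gamma,M,\lambda,r$, such that every system satisfying (H1–3) with these data and with $L\le|V|$ obeys*

$$|V(t)|\le C\max\{e^{-\theta\lambda(t-t_0)}L(t_0),\ \zeta(\|u\|_{[t_0,t]})\}.$$

**(b)** *If $r=0$, a scalar linear differential equation satisfies these hypotheses with $|V(t)|=e^{-\theta^*\lambda(t-t_0)}L(t_0)$ and $L(t,x)=|x|$.*

**(c)** *For linear gains and $\theta\in(0,1)$, problem (4.5) is solvable if and only if*

$$\ln M_r+\sup_{i_0,i_1,\dots}\ \sum_{k\ge1}(1-\theta)^k\ln\gamma_{i_{k-1}i_k}\ge0,\qquad\text{where }\ln0=-\infty.\tag{4.6}$$

For $n=1$ this gives $\theta^*=\delta/(\delta+\ln M_r)$. That is the exponent produced by the familiar argument with windows of fixed length (compare [12]). For $n>1$ the exponent is not determined by $\rho$ and $M_r$, as Example 5.2 shows.

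## 5. Examples

**Example 5.1:** The system used to prove Theorem 3.2(a) is artificial. However, the slow rates (4.4) also occur for autonomous differential equations in the plane. Let $\Gamma,v,\delta$ be as in Section 4, let $M>1$, $\lambda>0$, $\alpha\ge0$, and consider

$$\dot y=-\frac{k_\alpha y}{Y},\qquad\dot\xi=\alpha\xi,\qquad Y=\ln\frac{M\max\{|y|,|\xi|\}}{|y|},$$

with $\dot y=0$ when $y=0$. Here $k_0=\lambda\delta$, and $k_\alpha=\alpha\delta/\ln(1+\alpha/\lambda)$ for $\alpha>0$. Since $Y\ge\ln M$, the vector field is continuous and piecewise smooth with bounded derivatives. It is therefore globally Lipschitz.

Put $V=|y|v$ and $L=\max\{|y|,|\xi|\}$. Then (H3) is clear. Inequality (3.2) follows from

$$L(t)\le e^{\alpha(t-t_0)}L(t_0)\le\max\{e^{2\alpha(t-t_0)},L(t_0)^2\}.$$

We check (3.1) with $\sigma(s,t)=Mse^{-\lambda t}$. If $|y(t)|\le\rho|y(t_0)|$, then $V(t)\le\Gamma(V(t_0))$. Otherwise put $\bar Y=\ln(ML(t_0)/|y(t)|)$. On $[t_0,t]$ we have $Y(\tau)\le\bar Y+\alpha(\tau-t_0)$, so

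$$\delta>\ln\frac{|y(t_0)|}{|y(t)|}\ge\int_0^{t-t_0}\frac{k_\alpha\,d\tau}{\bar Y+\alpha\tau}.$$

The integral equals $\delta$ when its upper limit is $\bar Y/\lambda$. Hence $\lambda(t-t_0)<\bar Y$, which means $|y(t)|<ML(t_0)e^{-\lambda(t-t_0)}$. This proves (3.1).

Now take $y(0)=\xi(0)=1$. Then $L(t)=e^{\alpha t}$ and $\dot Y=\alpha+k_\alpha/Y$. For $\alpha=0$ we obtain

$$y(t)=M\exp\Big(-\sqrt{\ln^2M+2\lambda\delta t}\Big).$$

For $\alpha>0$ we have $Y=\alpha t+O(\ln(2+t))$. Therefore

$$-\ln y(t)=\int_0^t\frac{k_\alpha}{Y}\,d\tau=\frac{k_\alpha}{\alpha}\ln(1+t)+O(1).$$

Both rates in (4.4) are thus attained up to constant factors. ◁

**Example 5.2:** Let $\Gamma(x)=(Gx_2,\ x_1/(4G))'$ with $G>1$, and let $\zeta(s)=s$, $\sigma(s,t)=se^{-\lambda t}$, $L=|V|$ and $r=0$. Formula (4.7) of [9], with $p_i=0$, gives the gain $G^2s$ for $|V|$. Theorem 3.1(c) gives the least possible gain, $|Q(\mathbf 1s)|=Gs$.

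Condition (4.6) reduces to $\ln G\ge(1-\theta)\ln(4G)$. The exact worst-case exponent is therefore $\lambda\ln4/\ln(4G)$. It tends to zero as $G\to\infty$, although $\rho=1/2$ and $M=1$ remain fixed. ◁

**Example 5.3:** Let $n=1$, $\Gamma(s)=s/(1+s)$, $\sigma(s,t)=se^{-t}$, $\ell\equiv1$ and $r=z=0$. Recursion (2.6) gives $\tau(1)=0$ and $\tau(1/k)=\tau(1/(k-1))+\ln k$ for $k\ge2$. So the worst-case settling time for the level $1/k$ is exactly $\ln(k!)$. ◁

## 6. Conclusions

For finitely many monotonically coupled estimates satisfying (SG), we have found the infimum of the guaranteed gains and, under the classical semigroup property, the least transient bound. For homogeneous gain maps in maximum form this leads to exact decay rates. In particular, exponential component estimates and linear gains do not by themselves give exponential convergence.

Two questions are not settled here. For $r>0$ the envelope is a valid bound, but we have not shown that it is the least one. We have also not characterized all couplings for which the infimum of the gains is attained.

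## Appendix-Proofs

**Proof of Proposition 2.4:** The map $\Gamma$ preserves $MAX$, and $\ell$ does not depend on $x$. So for every function $y$ and every constant vector $x$,

$$\mathcal T_z(MAX\{y,x\})=MAX\{\mathcal T_0y,\ \Gamma(x),\ \mathbf 1\zeta(z)\}.\tag{A.1}$$

Take $x=Q(\mathbf 1\zeta(z))$. By Lemma 2.1, $x=MAX\{\Gamma(x),\mathbf 1\zeta(z)\}$ and $W_z^0=MAX\{W_0^0,x\}$. Induction gives $W_z^k=MAX\{W_0^k,x\}$, and (2.5) follows.

Now let $z=0$, and let $\ell$ be continuous and positive. Since $W^0=MAX\{W,B\}$, identity (A.1) gives $W^k=MAX\{W,\Gamma^{(k)}(B)\}$. We have $\Gamma^{(k)}(B)\to0$, while $W(t)\ge\mathbf 1\sigma(\ell(0),t)$ has positive components. So on each compact interval $W=W^k$ for large $k$. By induction every $W^k$ is continuous. Hence $W$ is continuous, the infima in $W=\mathcal TW$ are attained, and the settling times exist. They vanish for $\varepsilon\ge B_i$ because $W\le B$.

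It follows that $W_i(t)\le\varepsilon$ if and only if some $s\ge0$ satisfies

$$s+T_\sigma(\ell(s),\varepsilon)\le t\quad\text{and}\quad W_j(s^-)\le\gamma_{ij}^+(\varepsilon)\ \text{ for all }j.$$

The second condition says that $s^-\ge m$, that is, $s\ge\hat m$. The function $s+T_\sigma(\ell(s),\varepsilon)$ is increasing, so (2.6) holds.

Finally, choose $k$ with $\Gamma_i^{(k)}(B)\le\varepsilon$. Then $\Gamma_j^{(k-1)}(B)\le\gamma_{ij}^+(\varepsilon)$ for every $j$. So within $k$ steps each branch of the recursion reaches an index $j$ with a level of at least $B_j$. ◁

**Proof of Theorem 3.1:** Put $A(s)=\sigma(b(s),0)$.

*Step 1: RFC and part (a).* Let $t_0\le T$, $\|x_0\|\le R$, $t<t_{\max}$ and $\|u\|_{[t_0,t]}\le z$. By (3.1) and (3.3), $[V]_{[t_0,t]}\in E(A(\beta_TR),z)$. Hence

$$[V]_{[t_0,t]}\le S(A(\beta_TR),z).\tag{A.2}$$

Then (3.2) gives $L(t)\le\ell_{T,R,z}(t-t_0)$. By (3.3), $\|x(t)\|$ is bounded in terms of $T,R,z$ and an upper bound for $t$. Inputs are locally bounded, so BIC yields $t_{\max}=\infty$, and the same bound yields RFC.

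By the weak semigroup property, (3.1) remains valid when $t_0$ is replaced by any sampling time. Therefore $V(t_0+\cdot)$ satisfies the hypotheses of Proposition 2.3(iii), and (3.4) follows.

*Step 2: Construction of a KL bound.* Suppose that a nonnegative number, called the excess, is attached to each solution and each time. Let $e(T,R,h)$ be its supremum over $t_0\le T$, $\|x_0\|\le R$, all $u,d$, and all $t\ge t_0+h$. Assume:

- **(P1)** $e(T,R,h)\le\omega(\beta_TR)$, where $\omega$ is finite and non-decreasing and $\omega(s)\to0$ as $s\to0$.
- **(P2)** $e(T,R,h)\to0$ as $h\to\infty$, for all $T,R$.

We claim that the excess is at most $\tilde\sigma(\tilde\beta(t_0)\|x_0\|,t-t_0)$ for some $\tilde\sigma\in KL$ and $\tilde\beta\in K^+$. Put

$$\tilde\beta(T)=(1+T)(1+\beta_T),\qquad f(s,h)=\sup\{e(T,R,h):\tilde\beta(T)R\le s\}.$$

The function $f$ is non-decreasing in $s$, non-increasing in $h$, and at most $\omega(s)$. For any $T^*$, separating the cases $T\le T^*$ and $T>T^*$ gives

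$$f(s,h)\le\max\{e(T^*,s,h),\ \omega(s/(1+T^*))\}.$$

Hence $f(s,h)\to0$ as $h\to\infty$. The function

$$\tilde\sigma(s,h)=s\exp(-h)+\int_1^2\!\int_{h-1}^hf(\vartheta s,\max\{\tau,0\})\,d\tau\,d\vartheta$$

belongs to $KL$ and dominates $f$. This proves the claim.

*Step 3: Part (b).* We use the following elementary fact.

**(D)** If the functions $f_k$ are non-decreasing on $[0,Z]$, $\gamma$ is continuous, and $\limsup_kf_k\le\gamma$ pointwise, then $\limsup_k\sup_{[0,Z]}(f_k-\gamma)\le0$.

To prove it, divide $[0,Z]$ into finitely many intervals on which $\gamma$ varies by at most $\varepsilon$. On each, bound $f_k$ by its value at the right endpoint.

Let $z=\|u\|_{[t_0,t]}$, and take the excess to be $\max\{q(V(t))-\gamma(z),0\}$. Define

$$\omega(s)=\sup_{z\ge0}\max\{q(S(A(s),z))-\gamma(z),0\}.$$

Only values of $z$ with $\eta(z)<A(s)$ contribute. They form a bounded set, so $\omega$ is finite. By Lemma 2.1, $q(S(A(1/k),z))\to q(S(0,z))\le\gamma(z)$. Applying (D) on an interval $[0,Z]$ with $\eta(Z)\ge A(1)$ gives $\omega(1/k)\to0$. Together with (A.2), this proves (P1).

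For (P2), fix $T,R$ and choose $Z$ with $\eta(Z)\ge A(\beta_TR)$. If $z\ge Z$, the excess vanishes by (A.2). If $z\le Z$, part (a) gives $V(t)\le W_z(t-t_0)$, where all the envelopes use the same growth bound $\ell_{T,R,Z}$. By Proposition 2.3(ii), fact (D) applies to $f_k(z)=q(W_z(k))$. This proves (P2), and Step 2 gives (3.6).

*Step 4: Part (c).* Take the excess to be the largest $V_i(t)$ among the indices with $V_i(t)>Q_i(\mathbf 1\eta(z))$, and $0$ if there is no such index. Write $a=A(\beta_TR)$. By (A.2) and Lemma 2.1,

$$V(t)\le MAX\{Q(\mathbf 1a),Q(\mathbf 1\zeta(z))\}.$$

So (P1) holds with $\omega(s)=|Q(\mathbf 1A(s))|$, and the excess vanishes unless $\eta(z)<a$.

On the set $\{z:\eta(z)<a\}$ we have $S(a,z)=Q(\mathbf 1a)$, and $p^u$ is bounded by assumption. The corresponding functions $\ell_{T,R,z}$ thus have a common majorant $\ell(t)$ that is a growth bound. By part (a) and (2.5), the excess is at most $|W_0(t-t_0)|$, which tends to zero. This proves (P2), and Step 2 gives (3.7).

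*Step 5: Uniformity.* If $\beta$ and $c$ are bounded, replace their maxima over $[0,T]$ by their suprema over $\mathbb R_+$. All bounds in Steps 3 and 4 then become independent of $T$. In Step 2 we may therefore use $f(s,h)=\sup_Te(T,s,h)$ and $\tilde\beta\equiv1$. ◁

**Proof of Theorem 3.2:** Both systems have scalar state and input, no disturbance, $H=0$ and $\pi=[t_0,\infty)$. All locally bounded inputs are admitted.

(a) Let $\phi(t,t_0,x_0,u)=x_0$ if $|u|\ge z$ throughout $[t_0,t)$, and $\phi=0$ otherwise. This map is causal, has the classical semigroup property, and satisfies $|\phi|\le|x_0|$. Hence it defines a system in the sense of Section 3.A. Put

$$V(t,x,u)=\begin{cases}W(t),&x=1,\ |u|\ge z,\\0,&\text{otherwise},\end{cases}\qquad L(t,x)=\begin{cases}\ell(t,W(t)),&x=1,\\|x|,&\text{otherwise}.\end{cases}$$

If $V(t)\ne0$ along a solution, then $x=1$ and $|u|\ge z$ on all of $[t_0,t]$. In that case $V=W$ on $[t_0,t]$, and (3.1) follows from Proposition 2.3(iv).

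Let $\Lambda(t)=1+\int_t^{t+1}\ell(s,B)\,ds$. This function is continuous and non-decreasing, and $\Lambda(t)\ge1+\ell(t,W(t))$. Since $t\le2\max\{t_0,t-t_0\}$, inequality (3.2) holds with $\nu(t)=c(t)=\Lambda(2t)$ and $p^x(s)=s$. Inequalities (3.3) hold with $b(s)=s$, $g=0$, $\mu=\kappa=1$ and $\beta=\Lambda$. The required solution is the one with $t_0=0$, $x_0=1$ and $u\equiv z$.

(b) Take $\dot x=0$, $L=|x|$ and $V=S(0,|u|)$. Then $V(t)=F(0,V(t),|u(t)|)$, which implies (3.1). The other hypotheses are immediate. For $x_0=0$ and $u\equiv s$, estimate (3.6) reads $q(S(0,s))\le\gamma(s)$. ◁

**Proof of Theorem 4.1:** We have $T_\sigma(\ell(s_k),\varepsilon_{k+1})\ge T_\sigma(\ell(0),\varepsilon_1)>0$. Hence $s_1>r$ and $s_k\to\infty$. Also $B\ge\mathbf 1\varepsilon_0$.

*Upper bound.* Choose $C$ with $Cw\ge B$. We show by induction that $W(t)\le C\tilde\rho^kw$ for $t\ge s_k^-$. This is clear for $k=0$. For $t\ge s_{k+1}-r$, take $s=s_k$ in (2.3). Then

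$$W(t)\le MAX\{\mathbf 1\varepsilon_{k+1},\ \Gamma(C\tilde\rho^kw)\}\le C\tilde\rho^{k+1}w,$$

because $\rho\le\tilde\rho$ and $\mathbf 1\varepsilon_0\le Cw$.

*Lower bound.* Let $y(t)=\varepsilon_{N(t)+1}v$, so that $y\le B$. Fix $0\le s\le t$ and put $k=N(t)$.

- If $s\ge s_k$, then $t-s<s_{k+1}-r-s_k=T_\sigma(\ell(s_k),\varepsilon_{k+1})$. Hence $\sigma(\ell(s),t-s)>\varepsilon_{k+1}=|y(t)|$.
- If $s<s_k$, then $k\ge1$ and $s^-+r=\max\{s,r\}<s_k$. Hence $N(s^-)\le k-1$, and $\Gamma(y(s^-))\ge\rho\varepsilon_kv=y(t)$.

Thus $y\le\mathcal Ty$, and Proposition 2.3(i) gives $y\le W$. ◁

**Proof of Theorem 4.3:** If $\theta^*=0$, solutions of (4.5) with $\theta\to0$ have a limit point $w$ with $|w|=1$ and $w\le\Gamma(w)$. This contradicts (SG). The same compactness argument shows that (4.5) is solvable at $\theta=\theta^*$ when $\theta^*<1$.

(a) The map with components $(M_r|x|)^\theta\Gamma_i(x)^{1-\theta}$ is continuous, non-decreasing and homogeneous. Its spectral radius is less than $1$, since otherwise its eigenvector would solve (4.5). Hence there are $\chi\in(0,1)$ and $w\in\operatorname{int}\mathbb R^n_+$ with

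$$|w|=1,\qquad M_r^\theta\Gamma_i(w)^{1-\theta}\le\chi w_i.$$

Define $h_i$ by $M_re^{-(1-\theta)\lambda(h_i+r)}=\chi w_i$. Since $M\ge1>\chi w_i$, we have $h_i>0$. Moreover,

$$Me^{-\lambda h_i}e^{\theta\lambda(h_i+r)}=\chi w_i,\qquad\Gamma_i(w)e^{\theta\lambda(h_i+r)}\le\chi w_i.\tag{A.3}$$

The inequality is checked by raising both sides to the power $1-\theta$.

Put $l=L(t_0)$. Theorem 3.1(a) applies with $\ell(0,x)=\min\{l,|x|\}$ and $\ell(s,x)=|x|$ for $s>0$. Let $\psi(t)=\max\{le^{-\theta\lambda t},\zeta(z)\}$. It suffices to prove $|W|\le C\psi$ with $C$ independent of $l$ and $z$. By (4.2), $|B|\le C_1\psi(0)$, where $C_1$ depends only on $\Gamma$ and $M$. We may therefore assume $\psi>0$.

Fix $h\ge0$ and put

$$m=\sup_{t\le h}\max_i\frac{W_i(t)}{w_i\psi(t)}<\infty.$$

For $h_i\le t\le h$, take $s=t-h_i$ in (2.3). We have $W(s^-)\le me^{\theta\lambda(h_i+r)}\psi(t)w$, so (A.3) gives

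$$W_i(t)\le\max\{\chi mw_i\psi(t),\ \zeta(z)\}.$$

For $t<h_i$ we have $W_i(t)\le|B|\le C_1e^{\theta\lambda h_i}\psi(t)$. Consequently $m\le\max\{\chi m,C\}$, where

$$C=\max_i\frac{\max\{1,C_1e^{\theta\lambda h_i}\}}{w_i}.$$

Since $\chi<1$, we get $m\le C$ for every $h$, as required.

(b) Take $\dot x=-\theta^*\lambda x$, $L=|x|$ and $V=|x|w$. If $\theta^*<1$, let $w$ solve (4.5) at $\theta^*$. For $\tau\ge0$,

$$w_ie^{-\theta^*\lambda\tau}\le(Me^{-\lambda\tau})^{\theta^*}\Gamma_i(w)^{1-\theta^*}\le\max\{Me^{-\lambda\tau},\Gamma_i(w)\},$$

which gives (3.1). If $\theta^*=1$, take $w=\mathbf 1$; then (3.1) follows from $M\ge1$. The other hypotheses are immediate.

(c) Suppose that $w$ solves (4.5). Choose $i_0$ with $w_{i_0}=1$, and successively choose $i_k$ attaining the maximum in $\Gamma_{i_{k-1}}(w)$. By (4.5), all $w_{i_k}$ and $\gamma_{i_{k-1}i_k}$ are positive, and

$$\ln w_{i_{k-1}}\le\theta\ln M_r+(1-\theta)\big(\ln\gamma_{i_{k-1}i_k}+\ln w_{i_k}\big).$$

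Iterating, using $\ln w_{i_k}\le0$, and passing to the limit gives (4.6).

Conversely, let $J_i\in[-\infty,\infty)$ be the supremum in (4.6) restricted to $i_0=i$. Then $J_i=(1-\theta)\max_j(\ln\gamma_{ij}+J_j)$. So the vector with components $\tilde w_i=M_re^{J_i}$ satisfies $\tilde w_i=M_r^\theta\Gamma_i(\tilde w)^{1-\theta}$. Condition (4.6) says that $|\tilde w|\ge1$. For $w=\tilde w/|\tilde w|$, homogeneity then gives

$$M_r^\theta\Gamma_i(w)^{1-\theta}=|\tilde w|^\theta w_i\ge w_i.$$

Hence $w$ solves (4.5). ◁
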